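# Privacy Analysis of the Almost Sure Limit of Differentially Private Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private stochastic gradient descent (DP-SGD) spends privacy at every step, whereas almost sure convergence concerns a run that never stops. We ask whether the limit of such a run is private. For smooth, possibly nonconvex losses and square-summable step sizes, we prove that it is if and only if the step sizes are summable. We then determine the cost for step sizes of order $t^{-p}$, $p>1$. With $n$ records, dimension $d$ and noise level $\sigma$, the limit reveals in the worst case as much as
$$T_*=(1+\sigma^2d)^{1/(2p-1)}+(n^2\sigma^2d)^{3-2p}$$
published steps. Our upper and lower bounds agree up to constants, apart from one additional epoch under subsampling and an additive logarithm at $p=3/2$. The results also cover the stochastic heavy ball (DP-SHB) and Nesterov's accelerated gradient (DP-NAG), and they give last-iterate guarantees that are uniform in time.

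## I. Introduction

DP-SGD [1] obtains differential privacy (DP [2]) by clipping each gradient and adding Gaussian noise. Mukherjee and Liu [3], [4] study the almost sure convergence of DP-SGD and its momentum variants with decaying step sizes and a fixed noise level. Each step of these methods is private, but composition gives no guarantee for the infinite run. This leaves open whether the point to which a run converges can be published.

The closest earlier results concern privacy when intermediate iterates are hidden. This subject began with amplification by iteration for convex losses [5]. Bounds that stay finite as the horizon grows are known under strong convexity [6], for convex losses on bounded domains [7], and for nonconvex losses on bounded domains [8], [9]. They rely on the algorithm forgetting its past, which it does not do when the step sizes are summable. For unrestricted nonconvex losses, hiding the iterates may give no benefit [10], and linear losses have been proposed as a heuristic for typical behavior [11]. In the control literature, finite budgets for infinite runs have been obtained by letting the noise decay more slowly than the steps [12] or by restricting adjacency [13]. The conflict between privacy and asymptotic stability appears in [14]. To our knowledge, no finite guarantee was known for the limit of the methods in [3] on general smooth losses.

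We show that the limit is private exactly when the Robbins–Monro condition $\sum_t\alpha_t=\infty$ fails, and we find its cost for polynomial schedules. The answer has two features that composition and linear losses do not show. First, the cost grows with the dimension, so no dimension-free analysis of smooth nonconvex losses can give a finite bound. Second, for $1<p<3/2$, full batches and fixed $d$ and $\sigma$, the relative entropy between neighboring runs is of order $n^{-4(p-1)}$ rather than $n^{-2}$.

Like [5], [15], our upper bound couples two runs by shifting their noise. Shifts that repair differences after they occur are too expensive here, because little noise remains late in the run. We instead forecast the future effect of the changed record and cancel it in advance. Later steps then pay only for errors in the forecast.

## II. Preliminaries and Assumptions

A dataset is a list $S=(f_1,\dots,f_n)$ of differentiable losses on $\mathbb R^d$. Two datasets are neighbors if they differ in one record.

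**Definition 1 (Differential Privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $P(\mathcal M(S)\in E)\le e^\epsilon P(\mathcal M(S')\in E)+\delta$ for all neighbors $S,S'$ and all measurable $E$.

**Definition 2 (Private Stochastic Gradient Methods).** Let $\xi_t$ be uniform subsets of $\{1,\dots,n\}$ of size $b$ and let $\zeta_t\sim\mathcal N(0,I)$, all independent. Let $\mathrm{clip}_q$ be the projection onto the ball of radius $q$, let $\sigma>0$, and set
$$g_t=F_t(x_t)+q\sigma\zeta_t,\qquad F_t(x)=\frac1b\sum_{i\in\xi_t}\mathrm{clip}_q(\nabla f_i(x)).$$
With $\alpha_t>0$, $\beta\in[0,1)$ and $x_0=x_1=y_1=0$, the iterations are
$$\begin{aligned}
\text{DP-SHB:}\quad&x_{t+1}=x_t-\alpha_tg_t+\beta(x_t-x_{t-1}),\\
\text{DP-NAG:}\quad&y_{t+1}=x_t-\alpha_tg_t,\qquad x_{t+1}=y_{t+1}+\beta(y_{t+1}-y_t).
\end{aligned}$$
DP-SGD is the case $\beta=0$.

**Problem statement:** We seek privacy guarantees for $x_\infty=\lim_tx_t$. To compare upper and lower bounds, we also use the worst-case relative entropy
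$$\mathcal K_T=\sup_{S,S'\text{ neighbors}}\mathrm{KL}\big(\mathrm{Law}_S(x_T)\,\|\,\mathrm{Law}_{S'}(x_T)\big),\qquad T\le\infty .$$
All datasets satisfy the first assumption below. The other two are needed only for rates.

**Assumption 1 ($L$-smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Polynomial Decay).** There are $p>1$ and $c_1,c_2>0$ with $c_1t^{-p}\le L\alpha_t\le c_2t^{-p}$.

**Assumption 3 (Noise Level).** The noise multiplier $b\sigma$ is at least $1$.

The positive constants $c,C$ depend only on $p,c_1,c_2,\beta$ and may change between lines. We write $\rho=(n\sigma)^{-2}$.

**Remark 1.** Rescaling $x$ by $L/q$ and gradients by $1/q$ replaces $\alpha_t$ by $L\alpha_t$, so we take $q=L=1$. Then $F_t$ is $1$-Lipschitz and $\|F_t\|\le1$. Put $a_t=\alpha_t/(1-\beta)$ and $A_t=\sum_{s\ge t}a_s$. Unrolling either iteration gives
$$x_t=-\sum_{s<t}a_sk_{t-s}\,g_s, \tag{1}$$
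where, for $j\ge1$, $k_j=1-\beta^j$ for DP-SHB and $k_j=1-\beta^{j+1}$ for DP-NAG. We set $k_j=0$ for $j\le0$ and $\beta^0=1$. The usual auxiliary sequence $z_t=-\sum_{s<t}a_sg_s$ satisfies
$$\|x_t-z_t\|\le\sum_{s<t}\beta^{t-s}a_s\|g_s\|, \tag{2}$$
and the same bound holds in each coordinate.

## III. Background and Lemmas on Gaussian Shifts

We begin with three known tools. The first is the Robbins–Siegmund theorem.

**Proposition 1 ([16]).** Let $X_t,Y_t,Z_t\ge0$ be adapted, with $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t-X_t+Z_t$ and $\sum_tZ_t<\infty$ almost surely. Then, almost surely, $Y_t$ converges and $\sum_tX_t<\infty$.

The second is amplification by subsampling, as in [17]. It identifies $\rho$ as the cost of one published step.

**Proposition 2.** Under Assumption 3, the laws of $(g_1,\dots,g_m)$ on neighboring datasets have relative entropy at most $Cm\rho$.

*Proof:* By the chain rule it suffices to treat one step at a fixed point. For $b=n$, the laws are Gaussians whose means differ by at most $2/n$, which gives $2\rho$.

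For $b<n$, draw $b-1$ common records and one spare common record. Complete the batch with the changed record with probability $\gamma=b/n$, and with the spare otherwise. Given the common records drawn, the densities are $(1-\gamma)\pi_0+\gamma\pi_1$ and $(1-\gamma)\pi_0+\gamma\pi_2$. Here the $\pi_i$ are Gaussian, with means within $2/b$ of each other. By convexity of $1/x$ and the triangle inequality,
$$\mathrm{KL}\le\chi^2\le\gamma^2\max_i\int\frac{(\pi_1-\pi_2)^2}{\pi_i}\le4\gamma^2\big(e^{4/(b\sigma)^2}-1\big)\le C\rho .$$
Joint convexity of relative entropy removes the conditioning. ∎

The third is the discrete form of Girsanov's theorem.

**Lemma 1.** Let $\zeta=(\zeta_t)$ be a finite sequence of independent standard Gaussian vectors. Let $v_t$ be a measurable function of $(\zeta_s)_{s<t}$, and put $W=\sum_t\|v_t\|^2$. Then $\mathrm{KL}(\mathrm{Law}(\zeta+v)\,\|\,\mathrm{Law}(\zeta))\le\frac12\mathbb EW$. Moreover, for all $w,h>0$ and all measurable $E$,
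$$P(\zeta+v\in E)\le e^{w/2+\sqrt{2wh}}P(\zeta\in E)+P(W>w)+e^{-h}.$$

*Proof:* The map $\zeta\mapsto\zeta+v$ is a triangular bijection that preserves Lebesgue measure. The log-likelihood ratio at $\zeta+v$ is therefore $M+W/2$, where $M=\sum_t\langle v_t,\zeta_t\rangle$. If $\mathbb EW<\infty$, then $\mathbb EM=0$, which gives the first claim. Since $\mathbb Ee^{\lambda M-\lambda^2W/2}=1$, Markov's inequality with $\lambda=\sqrt{2h/w}$ gives $P(M>\sqrt{2wh},\,W\le w)\le e^{-h}$. This gives the second claim. ∎

We also need an elementary estimate on the step sizes.

**Lemma 2.** Under Assumption 2, if $y_s\ge0$ and $\sum_{s\le t}y_s\le\bar yt$ for all $t$, then
$$\sum_sa_s\beta^{(t-s)_+}y_s\le C\bar y\,t^{1-p}\qquad\text{for all }t\ge1.$$

*Proof:* The terms with $s<t/2$ contribute at most $C\beta^{t/2}\bar yt$. For $i\ge0$, those with $2^{i-1}t\le s<2^it$ contribute at most $C\bar y(2^it)^{1-p}$. Summing over $i$ proves the claim. ∎

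## IV. Privacy Analysis of the Almost Sure Limit

We first decide when the limit is private and then estimate the cost. Define
$$T_*(d)=(1+\sigma^2d)^{1/(2p-1)}+(n^2\sigma^2d)^{3-2p},$$
$$\bar T_*(d)=T_*(d)+\mathbf 1_{\{p=3/2\}}\log(n^2\sigma^2d).$$

### A. General Step Sizes

**Theorem 1 (Privacy of the Limit).** Let Assumption 1 hold and let $\sum_t\alpha_t^2<\infty$.

1. If $\sum_t\alpha_t<\infty$, then $x_\infty$ exists almost surely on every dataset. For every $\delta>0$, it is $(\epsilon,\delta)$-DP for some finite $\epsilon$.
2. If $\sum_t\alpha_t=\infty$, there are neighboring datasets of quadratics on which $x_t$ converges almost surely to different deterministic points. Hence no guarantee with $\epsilon<\infty$ and $\delta<1$ holds.

*Proof:* **Summable Case.** Almost surely $\sum_ta_t\|g_t\|<\infty$, so (1) gives $x_\infty=-\sum_ta_tg_t$. Choose $m$ with $A_{m+1}\le1/3$. Condition on all batches and on all $\zeta_t$ with $t\ne m$. In terms of $w=-a_m\sigma\zeta_m$,
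$$x_\infty=\Psi(w):=w-R(w)-\sigma\sum_{t\ne m}a_t\zeta_t,\qquad R(w)=\sum_ta_tF_t(x_t),$$
and $\|R\|\le A_1$.

A change of size $r$ in $w$ affects only the iterates after time $m$. By (1), the supremum $M$ of their changes is finite and satisfies $M\le r+M/3$. Thus $R$ is $\frac12$-Lipschitz. It follows that $\Psi$ is a bi-Lipschitz bijection whose Jacobian lies in $[2^{-d},(3/2)^d]$ almost everywhere.

Let $\Psi'$ be the map for another dataset. If $\Psi(w)=\Psi'(w')$, then $\|w-w'\|\le2A_1$. The log-ratio of the two conditional densities at $\Psi(w)$ is therefore at most
$$d\log3+\frac{2A_1\|w\|+2A_1^2}{a_m^2\sigma^2}.$$
Outside an event of probability $\delta$, this is bounded by a number that depends neither on the data nor on the conditioning. Averaging proves the claim.

**Non-Summable Case.** Take $f_i(x)=\frac12\|x-\theta_i\|^2$. In $S$ all $\theta_i$ vanish, and in $S'$ one of them has norm $1/2$. For either dataset, let $\bar\theta$ be the mean of the $\theta_i$.

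The field $F=\mathbb EF_t$ is the gradient of an average of Huber functions, so it is monotone. It equals $x-\bar\theta$ when $\|x-\bar\theta\|\le1/2$. Hence $\langle F(x),x-\bar\theta\rangle\ge\min(\|x-\bar\theta\|^2,\frac14)$, and
$$\mathbb E\big[\|z_{t+1}-\bar\theta\|^2\mid\mathcal F_t\big]\le\|z_t-\bar\theta\|^2-2a_t\min\big(\|x_t-\bar\theta\|^2,\tfrac14\big)+2a_t\|x_t-z_t\|+a_t^2(1+d\sigma^2).$$
By (2) and Young's convolution inequality, $\sum_t\mathbb E\|x_t-z_t\|^2<\infty$. Thus, almost surely, the last two terms are summable and $x_t-z_t\to0$. Proposition 1 shows that $\|x_t-\bar\theta\|$ converges, and $\sum_ta_t=\infty$ forces its limit to be zero. The two datasets have different means $\bar\theta$. ∎

**Remark 2.** Part 2 is an instance of the obstruction in [14]. Part 1 covers every summable schedule, including exponential decay. Its proof also shows that $x_\infty$ has a density, so a private limit almost surely misses a unique minimizer.

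### B. Upper Bound

**Theorem 2 (Cost of the Limit).** Under Assumptions 1–3,
$$\mathcal K_\infty\le C\rho\,\big(\bar T_*(d)+n/b\big).$$
Furthermore, let $\delta\in(0,1)$, $h=\log(3/\delta)$ and $m=\max(m_0,\lceil hn/b\rceil)$, where $m_0$ depends only on $p,c_1,c_2,\beta$. If $(g_1,\dots,g_{m-1})$ is $(\epsilon_0,\delta_0)$-DP, then $x_\infty$ is
$$\big(\epsilon_0+w/2+\sqrt{2wh},\ \delta_0+\delta\big)\text{-DP},\qquad w=C\rho\,\big(\bar T_*(d+h)+m\big).$$

*Proof:* Let $S,S'$ differ in record $1$. Fix $m\ge m_0$ and a finite horizon $T\ge2m$. We take $m_0$ large enough that $A_m\le(1-\beta)/4$, and enlarge it below. Fix common values of $g_1,\dots,g_{m-1}$ for the two runs, and fix the batches $\xi_t$ for $t\ge m$. For $t\ge m$, put
$$\Delta_t=\frac2b\mathbf 1_{\{1\in\xi_t\}},\qquad \Delta=\max\Big(\frac1n,\ \sup_{t\ge m}\frac1t\sum_{s=m}^t\Delta_s\Big).$$
From now on, sums over time are restricted to $[m,T)$.

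The field $F_t'-F_t$ is bounded by $\Delta_t$ and is $\Delta_t$-Lipschitz. Define
$$\Gamma_t(x,D)=F_t'(x+D)-F_t(x)=[F_t'(x+D)-F_t'(x)]+(F_t'-F_t)(x).$$
Then $\Gamma_t$ is $1$-Lipschitz in $D$, it satisfies $\|\Gamma_t(x,D)\|\le\Delta_t+\|D\|$, and
$$\|\Gamma_t(x,D)-\Gamma_t(y,D)\|\le2\Delta_t\min(1,\|x-y\|)+2\min(\|D\|,\|x-y\|). \tag{3}$$

**Forecasts.** Let $t_j=2^jm$, and let $J$ be the largest index with $2t_J\le T$. Set $I_j=[t_j,t_{j+1})$ for $j<J$ and $I_J=[t_J,T)$. For $j\le J$, let $x^j$ be the run on $S$ with $\zeta_t$ replaced by zero for $t\ge t_j$. Let $x^{J+1}=x$ be the true run, and put
$$e_j=\max_{t\le T}\|x_t^{j+1}-x_t^j\|.$$
The kernel $k$ is nondecreasing with values in $[0,1]$. Thus (1) and summation by parts give
$$e_j\le A_me_j+\sigma\max_r\Big\|\sum_{s\in I_j,\,s\le r}a_s\zeta_s\Big\|.$$
Doob's inequality and the moments of the $\chi^2$ distribution then yield, for every $h\ge1$,
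$$\|e_j^2\|_{L^h}\le C\sigma^2(d+h)\,t_j^{1-2p}. \tag{4}$$

**Planned Shifts.** We choose vectors $u^0,\dots,u^J$ in turn. Given $u^0,\dots,u^j$, define recursively
$$D_t^j=-\sum_{s<t}a_sk_{t-s}\gamma_s^j,\qquad \gamma_s^j=\Gamma_s(x_s^j,D_s^j)+\sum_{i\le j}u^i\mathbf 1_{\{s\in I_i\}}. \tag{5}$$
Thus $x^j+D^j$ is the run on $S'$ with the same truncated noise and with $u^i$ added to the gradients in $I_i$. We choose $u^j$ so that $D_T^j=0$.

To see that this is possible, put
$$\Lambda_j=\sum_{s\in I_j}a_sk_{T-s}\ge(1-\beta)\sum_{s\in I_j}a_s\ge c\,t_j^{1-p}.$$
A change of size $r$ in $u^j$ changes every $D^j_t$ by at most $2r\sum_{s\in I_j}a_s$. In the map $u^j\mapsto u^j+D_T^j/\Lambda_j$, the explicit dependence on $u^j$ cancels. Its Lipschitz constant is therefore at most $2A_m/(1-\beta)\le1/2$. Its unique fixed point is the required vector, and is a continuous function of $(\zeta_t)_{t<t_j}$.

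**Size of the Shifts.** Put
$$\omega_t^j=\|\Gamma_t(x_t^{j+1},D_t^j)-\Gamma_t(x_t^j,D_t^j)\|,$$
which vanishes for $t\le t_j$. For $j<J$, let
$$V=\sum_ta_t\|\Gamma_t(x_t^{j+1},D_t^{j+1})-\Gamma_t(x_t^j,D_t^j)\|.$$
Both gaps vanish at time $T$, so $\Lambda_{j+1}\|u^{j+1}\|\le V$. By (5), $\max_t\|D_t^{j+1}-D_t^j\|\le2V/(1-\beta)$. Hence $V\le\sum_ta_t\omega_t^j+V/2$, and
$$\|u^{j+1}\|\le Ct_j^{p-1}\sum_{t\ge t_j}a_t\omega_t^j. \tag{6}$$
The same argument with $V=\sum_ta_t\|\Gamma_t(x_t^0,D_t^0)\|$ gives $V\le\sum_ta_t\Delta_t+V/2$. By Lemma 2, $\|u^0\|\le C\Delta$.

Next we bound the gaps. Let
$$U_j=\max(\Delta,\|u^0\|,\dots,\|u^j\|),\qquad G_j=\max_{m\le t\le T}t^{p-1}\|D_t^j\|.$$
We have $D_T^j=0$ and $0\le k_{T-s}-k_{t-s}\le\beta^{(t-s)_+}$. Therefore
$$\|D_t^j\|\le\sum_sa_s\beta^{(t-s)_+}\big(\Delta_s+m^{1-p}G_j+U_j\big).$$
Lemma 2 gives $G_j\le C(U_j+m^{1-p}G_j)$, so $G_j\le CU_j$ when $m_0$ is large. By (3) and (6), and after enlarging $m_0$ again,
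$$\|u^{j+1}\|\le C\Delta+Cm^{1-p}U_j\le C\Delta+U_j/2 .$$
By induction $U_j\le C\Delta$ for all $j$, and hence $\|D_t^j\|\le C\Delta t^{1-p}$. Substituting into (3) and (6) gives
$$\omega_t^j\le2\Delta_t\min(1,e_j)+C\min(\Delta t_j^{1-p},e_j), \tag{7}$$
$$\|u^{j+1}\|\le Cr_j,\qquad r_j:=\Delta\min(1,e_j)+\min(\Delta t_j^{1-p},e_j).$$

**The Coupling.** Set $u_t=u^j$ on $I_j$ for $j<J$. On the last block, set
$$u_t=u^J+\Gamma_t(x_t^J,D_t^J)-\Gamma_t(x_t,D_t^J).$$
Each $u_t$ depends only on the noise before time $t$. Since $x_t=x_t^J$ for $t\le t_J$, we have $\Gamma_t(x_t,D_t^J)+u_t=\gamma_t^J$ throughout $[m,T)$. By induction, the run on $S'$ driven by $\zeta_t+u_t/\sigma$ is $x_t+D_t^J$. It ends at exactly $x_T$.

Lemma 1 and post-processing therefore apply to the two laws of $x_T$, with
$$W\le\frac C{\sigma^2}\Big(m\Delta^2+\sum_{j\le J}t_jr_j^2\Big)+2R_T,\qquad R_T=\frac1{\sigma^2}\sum_{t\in I_J}(\omega_t^J)^2. \tag{8}$$
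Write $d'=d+h$. By (4), Minkowski's inequality and $n\Delta\ge1$,
$$\begin{aligned}
\Big\|\frac1{\sigma^2}\sum_{j\le J}t_jr_j^2\Big\|_{L^h}&\le C(n\Delta)^2\rho\sum_{j\ge0}\Big[\min\big(t_j,\sigma^2d't_j^{2-2p}\big)+\min\big(t_j^{3-2p},n^2\sigma^2d't_j^{2-2p}\big)\Big]\\
&\le C(n\Delta)^2\rho\,\bar T_*(d').
\end{aligned} \tag{9}$$
For the last inequality, split the first series at $t_j=(\sigma^2d')^{1/(2p-1)}$ and the second at $t_j=n^2\sigma^2d'$. All four pieces are geometric. Only when $p=3/2$ does one of them have ratio $1$, and that piece gives the logarithm.

Finally, (3) gives $\omega^J_t\le6e_J$. Hence $\|R_T\|_{L^h}\le Cd'T^{2-2p}$, which tends to zero as $T\to\infty$.

**Passing to the Limit.** Relative entropy is lower semicontinuous under weak convergence. The DP inequality is also preserved, since it can be tested on continuous functions with values in $[0,1]$. We may thus let $T\to\infty$ and discard $R_T$.

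It remains to average over the batches. Let $N_t$ count the batches in $[m,t]$ that contain record $1$. The process $\exp(N_t-2b(t-m+1)/n)$ is a supermartingale. Ville's inequality gives
$$P\big(n\Delta>4+2yn/(bm)\big)\le e^{-y}\qquad(y>0). \tag{10}$$

For the entropy bound, take $h=1$ and $m=\max(m_0,\lceil n/b\rceil)$. Then $\mathbb E(n\Delta)^2\le C$. By Lemma 1, (8), (9) and joint convexity, the relative entropy given $g_1,\dots,g_{m-1}$ is at most $C\rho(m+\bar T_*(d))$. The chain rule and Proposition 2 add $Cm\rho$.

For the DP bound, take $h$ and $m$ as in the statement. By (10), $n\Delta\le6$ except with probability $e^{-h}$. For such batches and large $T$, we have $\|W\|_{L^h}\le w/e$, so $P(W>w)\le e^{-h}$. By Lemma 1, the limit is $(w/2+\sqrt{2wh},3e^{-h})$-DP for each fixed value of $g_1,\dots,g_{m-1}$. Adaptive composition finishes the proof. ∎

### C. Lower Bound

The hard losses oscillate at a wavelength comparable to the noise that remains after a chosen time $\tau$. The steps around $\tau$ leave a small periodic trace in every coordinate, and the later noise is too weak to erase it. The changed record can either create this trace or displace a trace made by the other records. These two possibilities give the two terms of $T_*$.

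**Theorem 3 (Matching Lower Bound).** Under Assumptions 1–3,
$$\mathcal K_\infty\ge c\rho\,T_*(d),$$
even for datasets on which clipping never occurs. If $b=n$, every $(\epsilon,\delta)$ guarantee for $x_\infty$ with $\delta\le1/2$ has $\epsilon\ge c\rho\,T_*(d)-C$.

*Proof:* Let $\tau\ge\tau_0$ be an integer, where $\tau_0$ is a large constant. Put
$$B=\tau^{1/2-p},\qquad \ell=\sigma B,\qquad H(x)=\ell^2\sum_{i=1}^d\big(1-\cos(x^{(i)}/\ell)\big).$$
The function $H$ is $1$-smooth and $\|\nabla H\|\le\ell\sqrt d$. We use two pairs of neighbors.

- *Pair A*, used when $\sigma^2d\ge1$. Take $\tau=\lceil\tau_0(\sigma^2d)^{1/(2p-1)}\rceil$. All records of $S$ are zero, and $S'$ has $f_1=H$.
- *Pair B*. Take $\tau=\lceil\tau_0n^2\sigma^2d\rceil$. All records of $S$ equal $H$, and $S'$ has $f_1=H+(n\ell/A_\tau)\sum_ix^{(i)}$.

For large $\tau_0$, both choices give $\ell\sqrt d\le1/2$. In Pair B, the linear term has gradient norm at most $Cn\sigma\sqrt{d/\tau}\le1/2$. Thus no gradient is clipped.

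Fix a coordinate, and let $\phi_t$ and $\psi_t$ be that coordinate of $z_t/\ell$ and $x_t/\ell$. With $\zeta_t$ now scalar,
$$\phi_{t+1}=\phi_t-a_t\big(\lambda_t\sin\psi_t+\nu_t+\zeta_t/B\big),\qquad\phi_1=0 .$$
Writing $\chi_t=\mathbf 1_{\{1\in\xi_t\}}$, the coefficients $(\lambda_t,\nu_t)$ are as follows.

| | $S$ | $S'$ |
|---|---|---|
| Pair A | $(0,0)$ | $(\chi_t/b,\ 0)$ |
| Pair B | $(1,0)$ | $(1,\ n\chi_t/(bA_\tau))$ |

In each case at most one coefficient is random, and it is independent of the past. Let $\lambda=\mathbb E\lambda_t$. Since $\mathbb E\nu_t\le1/A_\tau\le C/B$ and $B\le1$, the bound (2) gives
$$\mathbb E|\psi_t-\phi_t|\le Ct^{-p}/B. \tag{11}$$

**Fourier Coefficients.** Define $M_k(t)=\mathbb Ee^{\mathrm ik\phi_t}$ and
$$w_t=\exp\Big(-\sum_{s\ge t}\frac{a_s^2}{4B^2}\Big),\qquad Y_t=\sum_{s\ge t}a_s\nu_s,\qquad Z_t=w_t^2\,\mathbb Ee^{-\mathrm iY_t}.$$
The exponent in $w_t$ is of order $(\tau/t)^{2p-1}$. Hence $w_t\ge c$ for $t\ge\tau$, $w_1$ decays faster than any power of $\tau$, and
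$$\sum_tt^{-r}w_t\le C\tau^{1-r}\qquad\text{for }r\in\{p,2p\}. \tag{12}$$

Averaging over the noise at step $t$ gives
$$|M_2(t+1)|\le e^{-2a_t^2/B^2}\big(|M_2(t)|+2a_t\big)\le\frac{w_t}{w_{t+1}}\big(|M_2(t)|+2a_t\big).$$
It follows that
$$w_t|M_2(t)|\le w_1+2\sum_sa_sw_s\le C\tau^{1-p}. \tag{13}$$

For $M_1$, expand $e^{-\mathrm ia_t\lambda_t\sin\psi_t}$ to first order. Using (11), $\mathbb E\lambda_t^2\le\lambda$ and $-\mathrm ie^{\mathrm i\phi}\sin\phi=(1-e^{2\mathrm i\phi})/2$, we obtain
$$Z_{t+1}M_1(t+1)=Z_t\Big[M_1(t)+\frac{\lambda a_t}2\big(1-M_2(t)\big)+\lambda a_t\,O(t^{-p}/B)\Big].$$
Sum over $t$, using $M_1(1)=1$, $|Z_t|\le w_t^2$ and $Z_t\to1$. By (12) and (13),
$$\mathbb Ee^{\mathrm i\phi_\infty}=Z_1+\frac\lambda2\sum_ta_tZ_t+\lambda\,O\big(\tau^{2-2p}+\tau^{1/2-p}\big). \tag{14}$$
The error is $\lambda\,o(\tau^{1-p})$ as $\tau\to\infty$, uniformly in $n,b,d,\sigma$.

**Separation in One Coordinate.** Since $z_\infty=x_\infty$, the phase $\phi_\infty$ is a function of the output. Let $\mu$ be the absolute difference between the values of $\mathbb E\cos\phi_\infty$ on $S$ and $S'$.

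In Pair A, $Z_t=w_t^2$ on both datasets, while $\lambda$ equals $0$ or $1/n$. For large $\tau_0$, (14) gives $\mu\ge c\tau^{1-p}/n$.

In Pair B, (14) gives
$$\mu\ge\frac12\sum_ta_tw_t^2\,(1-\mathbb E_{S'}\cos Y_t)-o(\tau^{1-p}),$$
and every term of the sum is nonnegative. For $\tau\le t\le2\tau$, the mean of $Y_t$ is $A_t/A_\tau\in[c,1]$. Its variance is at most $Cn/(b\tau)$, which is at most $C/\tau_0$ by Assumption 3. Hence $1-\mathbb E_{S'}\cos Y_t\ge c$ for these $t$ when $\tau_0$ is large, and $\mu\ge c\tau^{1-p}$.

**Summing over Coordinates.** In both pairs the records of $S$ are identical, so the coordinates of $x_\infty$ are independent under $S$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Pinsker's inequality then gives $\mathcal K_\infty\ge d\mu^2/2$. Substituting the two values of $\tau$,
$$\text{Pair A: }\ d\mu^2\ge c\rho\,(\sigma^2d)^{1/(2p-1)},\qquad\text{Pair B: }\ d\mu^2\ge c\rho\,(n^2\sigma^2d)^{3-2p}.$$

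When $\sigma^2d<1$, we replace Pair A by the zero dataset and its neighbor with $f_1(x)=x^{(1)}$. On the former, $x_\infty^{(1)}$ has law $\mathcal N(0,v)$ with $v=\sigma^2\sum_ta_t^2$. On the latter, its mean is $-A_1/n$. The variational formula for relative entropy, applied to linear functions, gives $\mathcal K_\infty\ge A_1^2/(2n^2v)\ge c\rho$. This proves the first claim.

If $b=n$, the coordinates are independent on both datasets of Pairs A and B. By Hoeffding's inequality, thresholding $d^{-1}\sum_i\cos(x_\infty^{(i)}/\ell)$ distinguishes them with both error probabilities at most $\pi=e^{-d\mu^2/8}$. Privacy requires $1-\pi\le e^\epsilon\pi+\delta$, so $\epsilon\ge d\mu^2/8-\log4$. The remaining term of order $\rho\le1$ is absorbed in $C$. ∎

**Remark 3.** For $p\ne3/2$, Theorems 2 and 3 give $\mathcal K_\infty=\Theta(\rho T_*(d))$ whenever $T_*(d)\ge n/b$. This holds for full batches, and for any batch size once $\sigma^2d\ge(n/b)^{2p-1}$. It also holds for all parameters when $p\le5/4$, because $n^2\sigma^2d\ge(n/b)^2$.

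## V. Last-Iterate Privacy Analysis

A practical run stops at a finite time. The coupling of Theorem 2 was built for finite horizons, so it also controls the last iterate, however long the run is.

**Theorem 4.** Under Assumptions 1–3,
$$c\rho\,T_*(d)\le\liminf_{T\to\infty}\mathcal K_T\le\sup_{T<\infty}\mathcal K_T\le C\,\frac nb\,\rho\,\bar T_*(d).$$
In particular, $\sup_T\mathcal K_T=\Theta(\rho T_*(d))$ for full batches and $p\ne3/2$.

*Proof:* The lower bound follows from Theorem 3 and lower semicontinuity. For the upper bound, take $m=\max(m_0,\lceil n/b\rceil)$. Proposition 2 covers $T<2m$.

For $T\ge2m$, we repeat the entropy estimate of Theorem 2 and keep the term $R_T$ in (8). Since $T<4t_J$ and $n\Delta\ge1$,
$$\sum_{t\in I_J}\Delta_t^2\le\frac2b\,\Delta T\le\frac{8n}b\,\Delta^2t_J .$$
By (7), $R_T\le C(n/b)\,\sigma^{-2}t_Jr_J^2$. By (9) and (10), its expectation is at most $C(n/b)\rho\,\bar T_*(d)$. The other terms contribute at most $C\rho(m+\bar T_*(d))$, as before. ∎

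## VI. Conclusion

For smooth losses and square-summable step sizes, the almost sure limit of DP-SGD, DP-SHB and DP-NAG is private exactly when the step sizes are summable. For polynomial schedules, the infinite run costs as much as $T_*$ published steps. One term of $T_*$ is the time at which the remaining noise becomes too small to change a gradient appreciably. The other arises because one record can displace a fine pattern created by the rest of the data.

Some gaps remain. Our bounds for the limit differ by an additive logarithm at $p=3/2$, and they do not match when $T_*$ is shorter than one epoch. The bound at finite horizons loses a factor $n/b$. Finally, our hard instances are nonconvex, and we do not know whether convexity removes the dependence on the dimension.
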